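# The exact order of the normal approximation error for one-step weighted $M$-estimators with an arbitrary preliminary estimator

Claude

*Autonomous unpublished manuscript*

*Summary:* Linke proved that one-step weighted $M$-estimators of a scalar parameter with Hölder weights are asymptotically normal, assuming that substitution of the preliminary estimator into the weights has a negligible effect. We replace this assumption by an explicit condition that covers every preliminary estimator and every modulus of continuity. For a parameter of any dimension $d$, we then prove a Berry–Esseen bound and a matching lower bound. They determine the worst-case approximation error up to a constant factor and give a necessary and sufficient condition for asymptotic normality over the class considered. For weighted least squares with $p$-Hölder weights the condition is $d=o(n^{p/(1+p)})$. It cannot be relaxed even when the preliminary estimator is ordinary least squares.

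## 1. Introduction

**1.1.** Consider independent observations $X_1,\dots,X_n$ whose laws may all differ and depend on an unknown point $\theta$ of an open set $\Theta\subset\mathbb R^d$. We are given functions $M_i(t)=M_i(t,X_i)$ with $\mathbf EM_i(\theta)=0$, nonrandom weights $h_i(t)$, and a preliminary estimator $\theta_n^*$. One Newton iteration for the equation $\sum_i h_i(\theta_n^*)M_i(t)=0$, started at $\theta_n^*$, gives the *one-step weighted $M$-estimator*
$$
\theta_n^{**}=\theta_n^*-\Big(\sum_{i=1}^n h_i(\theta_n^*)M_i'(\theta_n^*)\Big)^{-1}\sum_{i=1}^n h_i(\theta_n^*)M_i(\theta_n^*).\tag{1}
$$
Examples are least squares with estimated weights and one-step quasi-likelihood estimators. The weights are never differentiated in (1), so it is natural to ask how rough they may be.

**1.2.** For $d=1$ and Hölder weights of order $p$, Theorem 1 of Linke [9] gives asymptotic normality of (1) under regularity conditions and the further hypothesis
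$$
\delta_n:=I_n^{-1/2}\sum_{i=1}^n\big(h_i(\theta_n^*)-h_i(\theta)\big)M_i(\theta)\xrightarrow{p}0,\qquad I_n:=\sum_{i=1}^nh_i^2(\theta)\mathbf EM_i^2(\theta).\tag{2}
$$
In [9] this hypothesis is verified when $\theta_n^*$ is a ratio of sums of independent terms, or depends only slightly on each observation. For typical $\sqrt n$-consistent estimators both criteria require $p>1/2$.

We make no assumption on the structure of $\theta_n^*$. Let $\omega$ and $\tau$ be moduli of continuity for the $h_i$ and the $M_i'$ respectively, and put
$$
\Omega_{n,d}(r)=\sqrt d\int_0^{n/d}\omega(re^{-y})\frac{dy}{\sqrt y},\qquad
\Psi_{n,d}(r)=\Omega_{n,d}(r)+\sqrt n\,r\,\tau(r).\tag{3}
$$
Suppose we know only that $\mathbf P(|\theta_n^*-\theta|>x)\le G(x)$ for all $x$. Our main result says that, under the conditions of §2, the largest possible Kolmogorov distance between a standardized linear functional of $\theta_n^{**}$ and the normal law has order
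$$
\min\Big\{1,\ \inf_r\big(G(r)+\Psi_{n,d}(r)\big)\Big\}.
$$
The constants do not depend on $n,d,\omega,\tau$ or $G$.

**1.3.** Classical references on one-step estimation are Le Cam [6] and Bickel [1]; for estimated weights see Carroll and Ruppert [2]. The work closest to ours is [9], together with the papers [8], [11] on two-step estimators. The role of the rate $n^{-1/4}$ for the preliminary estimator, including its necessity, is studied in [10].

Controlling a plug-in term such as (2) by a supremum is a standard empirical process device; see [16], and [12] for weighted regression. In fixed dimension it yields qualitative results under the entropy condition of Jain and Marcus [5]. The Hölder case of Theorem 1 below should be regarded as an application of that method. A converse to the Jain–Marcus theorem in terms of majorizing measures is discussed in [7, Ch. 12], and one of our examples uses a tree construction of the kind familiar from that theory.

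For smooth models of growing dimension, the condition $d^2/n\to0$ appears in [13] and [4], and for one-step estimators in generalized linear models in [17]. Berry–Esseen bounds over convex sets for exact $M$- and $Z$-estimators are proved in [14], which also uses the idea of replacing a remainder by a majorant. We know of no earlier two-sided bound for (1), and of no earlier dimension threshold for rough weights.

**1.4.** In §2 we treat the scalar setting of [9], then state the upper bound in arbitrary dimension and the lower bound. Regression is discussed in §3. All proofs are in §4.

## 2. Main results

The laws and all functions may depend on $n$. A *modulus* is a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes at zero. Throughout, $\omega$ and $\tau$ are moduli with $\omega(1)=1$ and $\tau(1)\le1$; the case $\tau\equiv0$ is allowed. Every modulus is subadditive and satisfies
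$$
\omega(\lambda x)\le\max(1,\lambda)\,\omega(x).\tag{4}
$$
Consequently, for $d\le n$ and $\lambda\ge1$,
$$
\Omega_{n,d}(r)\ge\sqrt d\,\omega(r),\qquad \Psi_{n,d}(\lambda r)\le\lambda^2\Psi_{n,d}(r).\tag{5}
$$
If $\omega(x)=x^p$, then also $\Omega_{n,d}(r)\le\sqrt{\pi d/p}\;r^p$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. For a nonnegative definite matrix $Q$, put $\|y\|_Q=(y^\top Qy)^{1/2}$.

**2.1.** Let $d=1$ and $\rho_n=|\theta_n^*-\theta|$. The following conditions $(R)$ are those of [9], with $x^p$ replaced by $\omega(x)$.

$(\mathbf R_1)$. The observations are independent and $\Theta\subset\mathbb R$ is open.

$(\mathbf R_2)$. Almost surely, $M_i$ is an indefinite integral of $M_i'$ on each interval in $\Theta$. Moreover, $\mathbf EM_i(\theta)=0$, $\mathbf EM_i^2(\theta)<\infty$, $\mathbf E|M_i'(\theta)|<\infty$, and $|h_i(t)-h_i(s)|\le\overline h_i\,\omega(|t-s|)$.

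$(\mathbf R_3)$. For large $n$ we have $I_n>0$ and $J_n:=\sum h_i(\theta)\mathbf EM_i'(\theta)\ne0$, and
$$
\frac{|J_n|}{\sqrt{I_n}}\to\infty,\qquad \frac{\sum h_i(\theta)M_i'(\theta)}{J_n}\xrightarrow{p}1,\qquad W_n:=\frac{\sum h_i(\theta)M_i(\theta)}{\sqrt{I_n}}\Longrightarrow\mathcal N(0,1).
$$

Define
$$
\beta_n(\delta)=|J_n|^{-1}\sum\big(|h_i(\theta)|+\overline h_i\omega(\delta)\big)\,\mathbf E\sup_{|t-\theta|\le\delta}|M_i'(t)-M_i'(\theta)|
$$
if $[\theta-\delta,\theta+\delta]\subset\Theta$, and $\beta_n(\delta)=\infty$ otherwise.

$(\mathbf R_4)$. $\lim_{\delta\to0}\limsup_n\beta_n(\delta)=0$.

$(\mathbf R_5)$. $|J_n|\rho_n\beta_n(\rho_n)/\sqrt{I_n}\xrightarrow{p}0$ and $\omega(\rho_n)\sum\overline h_i\mathbf E|M_i'(\theta)|/|J_n|\xrightarrow{p}0$.

**Theorem 1.** *Under $(R)$, the probability that (1) is defined tends to one, and*
$$
\frac{J_n}{\sqrt{I_n}}(\theta_n^{**}-\theta)=-\frac{W_n+\delta_n+o_p(1)}{1+o_p(1)}.\tag{6}
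$$
*If also*
$$
\Omega_{n,1}^2(\rho_n)\sum_{i=1}^n\overline h_i^{\,2}\,\mathbf EM_i^2(\theta)\big/I_n\xrightarrow{p}0,\tag{7}
$$
*then (2) holds, and the left side of (6) converges in law to $\mathcal N(0,1)$.*

**Remark 1.** Expansion (6) contains Theorem 1 of [9]. For Hölder weights, (7) reads
$$
\rho_n^{2p}\sum\overline h_i^{\,2}\,\mathbf EM_i^2(\theta)/I_n\xrightarrow{p}0.
$$
The assumptions of Proposition 1 of [9] imply this, since $\sum x_i\le(\sum x_i^{1/(2-p)})^{2-p}$ for $x_i\ge0$. The first of the two limit conditions in Proposition 2 of [9] also implies it, so the second can be deleted. If $\sum\overline h_i^{\,2}\mathbf EM_i^2(\theta)=O(I_n)$, then (2) holds for every $p>0$ and every consistent $\theta_n^*$.

**2.2.** Now let $d\le n$ be arbitrary. Each $M_i(t)$ is a continuously differentiable function with values in some $\mathbb R^{d'}$, its Jacobian is $M_i'(t)$, and $h_i(t)$ is a $d\times d'$ matrix. Fix a unit vector $v$ and set
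$$
J=\frac1n\sum h_i(\theta)\mathbf EM_i'(\theta),\qquad b=(J^{-1})^\top v,\qquad \sigma^2=\frac1n\sum\mathbf E\big(b^\top h_i(\theta)M_i(\theta)\big)^2,
$$
$$
\eta_i=-\frac{b^\top h_i(\theta)M_i(\theta)}{\sigma\sqrt n},\qquad L_n=\sum\mathbf E\min(\eta_i^2,|\eta_i|^3),
$$
$$
T_n=\frac{\sqrt n\,v^\top(\theta_n^{**}-\theta)}{\sigma},\qquad \Delta_n=\sup_x|\mathbf P(T_n\le x)-\Phi(x)|.
$$
Here $\Phi$ is the standard normal distribution function, and $T_n=0$ when (1) is undefined. The relation $L_n\to0$ is Lindeberg's condition.

Let $K\ge1$, let $B=\{t:|t-\theta|\le r\}\subset\Theta$, and let $Q_1,\dots,Q_n$ be nonrandom nonnegative definite matrices. Write $\|y\|_i=\|y\|_{Q_i}$. Conditions $(S)$ require independence of the observations and the following, for all $t,s\in B$ and $y\in\mathbb R^d$.

$(\mathbf S_1)$. $\|J^{-1}\|\le K$, $\ \sigma\ge1/K$, $\ \operatorname{tr}Q_i\le Kd$, and $\big\|n^{-1}\sum(1+\|b\|_i^2)Q_i\big\|\le K$.

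$(\mathbf S_2)$. $|h_i(\theta)^\top y|\le K\|y\|_i$ and $|(h_i(t)-h_i(s))^\top y|\le K\|y\|_i\,\omega(\|t-s\|_i)$.

$(\mathbf S_3)$. $\mathbf EM_i(\theta)=0$, and there are $\zeta_i=\zeta_i(X_i)$ with $\mathbf E\zeta_i^2\le K$ such that
$$
|M_i(\theta)|\le\zeta_i,\qquad |M_i'(\theta)y|\le\zeta_i\|y\|_i,\qquad |(M_i'(t)-M_i'(\theta))y|\le\zeta_i\|y\|_i\,\tau(\|t-\theta\|_i).
$$

In fixed dimension one may take $Q_i=\mathrm{Id}$. In regression with covariates $a_i$, the natural choice is $Q_i=a_ia_i^\top$. Unlike $(R)$, these conditions ask for uniform bounds and pathwise continuity of $M_i'$.

**Theorem 2.** *Let $\sqrt{d/n}\le r\le1$ and let $(S)$ hold. Then, for every preliminary estimator,*
$$
\Delta_n\le\mathbf P(|\theta_n^*-\theta|>r)+C\big(L_n+\Psi_{n,d}(r)\big),\tag{8}
$$
*where $C$ depends only on $K$. If $\mathbf E|M_i(\theta)|^3\le K$ for all $i$, the term $L_n$ may be omitted.*

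**2.3.** Call a nonincreasing function $G:[0,\infty)\to[0,1]$ *admissible* if $G(x)=1$ for $x<10\sqrt{d/n}$ and $G(x)\ge e^{-nx^2/100}$ for all $x$. Up to constants, this says that $G$ demands no more accuracy than the mean of a normal sample has. Put
$$
\Lambda=\min\Big\{1,\ \inf_{\sqrt{d/n}\le r\le1}\big(G(r)+\Psi_{n,d}(r)\big)\Big\}.
$$

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $n\ge2d$, all $\omega,\tau$ and all admissible $G$, there exist a regression model with normal errors and $\Theta=\mathbb R^d$, a unit vector $v$, and a statistic $\theta_n^*$ such that:*

1. *at $\theta=0$, conditions $(S)$ hold with $K=5$ for every radius, and $\mathbf E|M_i(0)|^3\le5$;*
2. *$\mathbf P_t(|\theta_n^*-t|>x)\le G(x)$ for every parameter value $t$ and every $x$;*
3. *at $\theta=0$ we have $\Delta_n\ge c\Lambda$.*

Thus, for fixed $K\ge5$, the worst value of $\Delta_n$ lies between $c\Lambda$ and $C\Lambda$. The worst case is taken over models that satisfy $(S)$ with radius $1$ and have third moments at most $K$, and over preliminary estimators with tail at most $G$. A particular model and estimator may do better.

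**Corollary 1.** *Fix $K\ge5$. Let $d=d_n\le n/2$ and $\sqrt{d/n}\le r_n\le1$. The convergence $T_n\Longrightarrow\mathcal N(0,1)$ holds for all arrays satisfying $(S)$ with radius $1$ and $L_n\to0$, and all estimators with $|\theta_n^*-\theta|=O_p(r_n)$, if and only if*
$$
\Omega_{n,d}(r_n)\to0\qquad\text{and}\qquad\sqrt n\,r_n\tau(r_n)\to0.
$$

**Remark 2.** Let $d=1$ and $r_n=n^{-1/2}$. If $\omega(x)\asymp\log^{-a}(1/x)$ near zero, then
$$
\Omega_{n,1}(r_n)\asymp\int_0^n(y+\log n)^{-a}y^{-1/2}\,dy,
$$
which tends to zero exactly when $a>1/2$. The critical smoothness of the weights is therefore $\log^{-1/2}(1/x)$, rather than $x^{1/2}$.

The Jain–Marcus condition here is $\int_0^\infty\omega(e^{-y})y^{-1/2}dy<\infty$. It is strictly stronger than ours. Indeed, let $y_1=1$, $y_{k+1}=e^{2y_k}$, and let $\omega(x)$ be proportional to $\sum_k k^{-1}y_k^{-1/2}\min(1,xe^{y_k})$. The integral diverges, while
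$$
\Omega_{n,1}(n^{-1/2})\le C\sum_k k^{-1}\min\big\{1,\sqrt{y_{k+1}/n},\sqrt{n/y_k}\big\}\to0.
$$
The limit holds because each minimum tends to zero and the sum of the minima is bounded in $n$.

**Remark 3.** The theorems also give exact rates for smooth scalar problems, where $d=1$ and $\omega(x)=\tau(x)=x$. For the tail $G(x)=\min\{1,C_m(\sqrt nx)^{-m}\}$ with $C_m$ large, the worst error has order $n^{-m/(2m+4)}$. For the Gaussian tail $G(x)=\min\{1,e^{1-nx^2/100}\}$, it has order $n^{-1/2}\log n$. In particular, the logarithm cannot be removed.

## 3. Applications to regression problems

**3.1.** Suppose that
$$
X_i=f_i(a_i^\top\theta)+\varepsilon_i,\qquad \mathbf E\varepsilon_i=0,\qquad \mathbf E\varepsilon_i^2=1/w_i(a_i^\top\theta),\tag{9}
$$
where the errors are independent and $a_i\in\mathbb R^d$, $f_i$, $w_i$ are known. Take the quasi-likelihood weights $h_i(t)=(w_if_i')(a_i^\top t)\,a_i$ and $M_i(t)=X_i-f_i(a_i^\top t)$. Then (1) becomes
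$$
\theta_n^{**}=\theta_n^*+\mathcal I(\theta_n^*)^{-1}\sum h_i(\theta_n^*)\big(X_i-f_i(a_i^\top\theta_n^*)\big),\qquad \mathcal I(t)=\sum\big(w_i(f_i')^2\big)(a_i^\top t)\,a_ia_i^\top .
$$
Here $J=-\mathcal I(\theta)/n$ and $\sigma^2=n\,v^\top\mathcal I(\theta)^{-1}v$.

**Corollary 2.** *Assume that each of*
$$
w_i,\quad 1/w_i,\quad |f_i'|,\quad \mathbf E|\varepsilon_i|^3,\quad |a_i|^2/d,\quad \|J^{-1}\|,\quad \Big\|\frac1n\sum\big(1+(a_i^\top b)^2\big)a_ia_i^\top\Big\|
$$
*is at most $K$. Assume also that $w_if_i'$ and $f_i'$ have moduli of continuity at most $K\omega$ and $K\tau$. Then, for $\sqrt{d/n}\le r\le1$,*
$$
\Delta_n\le2\,\mathbf P(|\theta_n^*-\theta|>r)+C(K)\,\Psi_{n,d}(r).
$$
*The same bound holds when $\sigma^2$ is replaced by the statistic $n\,v^\top\mathcal I(\theta_n^*)^{-1}v$.*

**Example 1.** Let the regression be linear, the $w_i$ Hölder of order $p$, and $|\theta_n^*-\theta|=O_p(\sqrt{d/n})$. Then $\tau\equiv0$ and $\Psi_{n,d}(\sqrt{d/n})\asymp(d^{1+p}/n^p)^{1/2}$. Under the assumptions of Corollary 2, the estimator is asymptotically normal, with the same variance as for known weights, whenever
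$$
d=o\big(n^{p/(1+p)}\big).\tag{10}
$$

**3.2.** The preliminary estimator in Theorem 3 is designed to be unfavourable. However, restriction (10) is already needed for ordinary least squares. Let $n=2Nd$. For each $j\le d$, take $2N$ observations with $a_i=\sqrt d\,e_j$, where $e_j$ is the $j$th coordinate vector. Let $f_i(z)=z$ and let the errors be normal. In each group put $w_i=1+g$ for $N$ observations and $w_i=1-g$ for the others, where
$$
g(z)=\tfrac12+\tfrac14\operatorname{sign}(z)\,\omega(\min(|z|,1)).
$$
With $v=d^{-1/2}(1,\dots,1)^\top$, the assumptions of Corollary 2 hold with an absolute constant.

**Proposition 1.** *In this model let $\theta=0$ and let $\theta_n^*$ be the ordinary least squares estimator. Then $T_n\Longrightarrow\mathcal N(0,1)$ if and only if $\sqrt d\,\omega(\sqrt{d/n})\to0$. For $\omega(x)=x^p$ this is (10).*

## 4. Proofs

The letters $c,C$ denote positive constants. They may depend on $K$ in the proofs of Theorem 2 and Corollary 2, and are absolute elsewhere.

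**4.1.** We use symmetrization and three standard facts about centered Gaussian processes (see [7]).

* The expected maximum of $N$ variables with variances at most $a^2$ is at most $a\sqrt{2\log N}$.
* If $\mathbf E(Z(t)-Z(s))^2\le\mathbf E(\widetilde Z(t)-\widetilde Z(s))^2$ on a finite set, then $\mathbf E\max Z\le\mathbf E\max\widetilde Z$ (Sudakov–Fernique).
* If $Z$ is bounded and vanishes at some fixed point, then
$$
\mathbf E(\sup Z)^2\le(1+2\pi)(\mathbf E\sup Z)^2.\tag{11}
$$

For (11), the Gaussian Poincaré inequality gives $\operatorname{Var}\sup Z\le\sup_t\operatorname{Var}Z(t)$, while $\mathbf E\sup Z\ge\mathbf EZ(t)^+=(\operatorname{Var}Z(t)/2\pi)^{1/2}$.

**Lemma 1.** *Let $d\le n$ and $\operatorname{tr}Q_i\le d$. Let $F_1,\dots,F_n$ be independent centered real processes on the ball $B$ of radius $r$ about $\theta$. Suppose that $F_i(\theta)=0$ and $|F_i(t)-F_i(s)|\le\xi_i\,\omega(\|t-s\|_i)$ for random variables $\xi_i\ge0$. Then*
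$$
\mathbf E\sup_B\Big|\sum F_i(t)\Big|^2\le C\,\Omega_{n,d}^2(r)\sum\mathbf E\xi_i^2 .
$$

*Proof.* By symmetrization, the left side is at most $2\pi\mathbf E\sup_B|Z|^2$. Here $Z(t)=\sum\gamma_iF_i(t)$, and the $\gamma_i$ are standard normal variables independent of each other and of everything else. Condition on the $F_i$ and $\xi_i$, and normalize so that $\sum\xi_i^2=1$. By (11) and symmetry, it suffices to show that $\mathbf E\sup_BZ\le C\Omega_{n,d}(r)$.

Put $Q=\sum\xi_i^2Q_i$, so that $\operatorname{tr}Q\le d$. By (4), for every $a>0$,
$$
\varrho^2(t,s):=\sum(F_i(t)-F_i(s))^2\le\omega^2(a)\big(1+\|t-s\|_Q^2/a^2\big).\tag{12}
$$
Letting $a\to\|t-s\|_Q$ gives $\varrho(t,s)\le\sqrt2\,\omega(\|t-s\|_Q)$.

Let $r_l=r\exp(-2^l)$, and let $B_l$ be a maximal $r_l$-separated subset of $B$ in the norm $\|\cdot\|_{\mathrm{Id}+Q}$. The open balls of radius $r_l/2$ in this norm about the points of $B_l$ are disjoint. They lie in a Euclidean ball of radius $3r/2$. The arithmetic–geometric mean inequality gives $\det(\mathrm{Id}+Q)\le2^d$. Comparing volumes, we obtain
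$$
\#B_l\le(3\sqrt2\,r/r_l)^d\le\exp(3d\,2^l).
$$
Choose $\pi_l(t)\in B_l$ with $\|t-\pi_l(t)\|_Q\le r_l$, and choose $m$ with $2^m\le n/d<2^{m+1}$.

On $B_0$, compare $Z$ with
$$
\widetilde Z(t)=\omega(r)\big(\gamma_t'+r^{-1}(t-\theta)^\top Q^{1/2}\gamma''\big),
$$
where the $\gamma_t'$ and the coordinates of $\gamma''$ are independent standard normal variables. By (12) with $a=r$, the Sudakov–Fernique inequality applies and gives
$$
\mathbf E\max_{B_0}Z\le\omega(r)\big(\sqrt{6d}+\sqrt{\operatorname{tr}Q}\big)\le C\Omega_{n,d}(r).
$$
For $0\le l<m$, the bound for finite Gaussian maxima gives
$$
\mathbf E\sup_t\big(Z(\pi_{l+1}(t))-Z(\pi_l(t))\big)\le C\sqrt{d\,2^l}\,\omega(r_l).
$$
For the last link, the Cauchy–Schwarz inequality in $\mathbb R^n$ gives
$$
\mathbf E\sup_t\big(Z(t)-Z(\pi_m(t))\big)\le\sqrt{2n}\,\omega(r_m)\le2\sqrt{d\,2^m}\,\omega(r_m).
$$
Add these bounds and use $2^{l/2}\omega(r_l)\le2\int_{2^{l-1}}^{2^l}\omega(re^{-y})y^{-1/2}dy$. $\square$

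The next lemma is a form of Lemma 1 of [9].

**Lemma 2.** *Let $\alpha_n$ be nondecreasing processes and $\overline\alpha_n$ nondecreasing functions, both with values in $[0,\infty]$, such that $\mathbf E\alpha_n(\delta)\le\overline\alpha_n(\delta)$. If $\overline\alpha_n(\rho_n)\xrightarrow{p}0$, then $\alpha_n(\rho_n)\xrightarrow{p}0$.*

*Proof.* By monotone convergence, the supremum of $\alpha_n$ over the interval $\{\overline\alpha_n\le\epsilon^2\}$ has mean at most $\epsilon^2$. Hence $\mathbf P(\alpha_n(\rho_n)>\epsilon)\le\epsilon+\mathbf P(\overline\alpha_n(\rho_n)>\epsilon^2)$. $\square$

*Proof of Theorem 1.* The derivation of (6) follows [9]. By monotonicity and $(R_3)$–$(R_5)$,
$$
\beta_n(\rho_n)\le\beta_n\big(\sqrt{I_n}/|J_n|\big)+|J_n|\rho_n\beta_n(\rho_n)/\sqrt{I_n}\xrightarrow{p}0.
$$
In particular, $[\theta-\rho_n,\theta+\rho_n]\subset\Theta$ with probability tending to one. Define $\alpha_n$ like $\beta_n$, but without the expectation. On that event, with $t=\theta_n^*$,
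$$
\Big|\sum h_i(t)M_i'(t)-\sum h_i(\theta)M_i'(\theta)\Big|\le|J_n|\alpha_n(\rho_n)+\omega(\rho_n)\sum\overline h_i|M_i'(\theta)|,
$$
$$
\Big|\sum h_i(t)\big(M_i(t)-M_i(\theta)-M_i'(t)(t-\theta)\big)\Big|\le2|J_n|\rho_n\alpha_n(\rho_n).
$$
By Lemma 2, the right sides are $o_p(|J_n|)$ and $o_p(\sqrt{I_n})$ respectively. So the denominator in (1) is $J_n(1+o_p(1))$, and (6) follows from
$$
\theta_n^{**}-\theta=-\frac{\sum h_i(t)\big(M_i(t)-M_i'(t)(t-\theta)\big)}{\sum h_i(t)M_i'(t)}.
$$

Whenever $[\theta-\delta,\theta+\delta]\subset\Theta$, Lemma 1 with $Q_i=1$ gives
$$
\mathbf E\sup_{|t-\theta|\le\delta}\Big|\sum(h_i(t)-h_i(\theta))M_i(\theta)\Big|^2\le C\,\Omega_{n,1}^2(\delta)\sum\overline h_i^{\,2}\mathbf EM_i^2(\theta).
$$
For other $\delta$, set both the supremum and the bound equal to $\infty$. Now (7) and Lemma 2 imply (2). $\square$

**4.2.** We use Theorem 2.1 of Chen and Shao [3]. Let $W=\sum\eta_i$, where the $\eta_i=\eta_i(X_i)$ are centered and $\sum\mathbf E\eta_i^2=1$. Let $D$ and $D_i$ be functions of the independent observations, with $D_i$ not involving $X_i$. Then
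$$
\sup_x|\mathbf P(W+D\le x)-\Phi(x)|\le6.1L_n+\mathbf E|WD|+\sum\mathbf E|\eta_i(D-D_i)|.\tag{13}
$$
To work with second moments only, we must remove $W$ from the middle term. This is known to be possible [15]; a short argument suffices here.

**Lemma 3.** *Let $Y,Y_i\ge0$ be functions of the sample, with $Y_i$ not involving $X_i$. Suppose that $|Y-Y_i|\le\kappa_i=\kappa_i(X_i)$ and $\mathbf EY^2+\sum\mathbf E\kappa_i^2\le\epsilon$. If $|T-W|\le Y^2$ on an event $\mathcal A$, then*
$$
\sup_x|\mathbf P(T\le x)-\Phi(x)|\le\mathbf P(\mathcal A^c)+C(L_n+\epsilon).
$$

*Proof.* Put $D=\min(Y^2,1)$ and $D_i=\min(Y_i^2,1)$. We have $\mathbf EY_i^2\le2\epsilon$ and $|D-D_i|\le2Y_i\kappa_i+\min(\kappa_i^2,1)$. Also,
$$
|\eta_i|\min(\kappa_i^2,1)\le\kappa_i^2+\eta_i^2\mathbf 1\{|\eta_i|>1\}.
$$
Since $Y_i$ is independent of $(\eta_i,\kappa_i)$, it follows that
$$
\Sigma:=\sum\mathbf E|\eta_i(D-D_i)|\le2\sqrt{2\epsilon}\sum\mathbf E|\eta_i|\kappa_i+\epsilon+L_n\le4\epsilon+L_n.
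$$
Let $\psi(x)=\max(-1,\min(x,1))$, so that $|x|\le1+x\psi(x)$. Because $\mathbf E\eta_i\psi(W-\eta_i)D_i=0$,
$$
\mathbf E|W|D\le\mathbf ED+\sum\mathbf E\eta_i\big(\psi(W)D-\psi(W-\eta_i)D_i\big)\le\epsilon+\Sigma+\sum\mathbf E\eta_i^2\,\mathbf ED_i\le\Sigma+3\epsilon.
$$
On $\mathcal A\cap\{Y\le1\}$ we have $W-D\le T\le W+D$, and $\mathbf P(Y>1)\le\epsilon$. It remains to apply (13) to $W+D$ and $W-D$. $\square$

*Proof of Theorem 2.* Write $\Psi=\Psi_{n,d}(r)$ and $\varphi=\omega+\tau$. We may assume that $\Psi$ is below a small constant depending on $K$, since otherwise (8) is trivial. From (5), $\omega(r)\ge r$ and $r\ge\sqrt{d/n}$, we obtain
$$
d/\sqrt n\le\sqrt d\,\varphi(r)\le\Psi.
$$
For $t\in B$ put $u=t-\theta$. By (4) and $(S_1)$,
$$
\varphi(\|u\|_i)\le\sqrt{Kd}\,\varphi(r),\qquad \varphi(\|u\|_i)\le\varphi(r)\big(1+\|u\|_i/r\big),\tag{14}
$$
and the same inequalities hold for $\tau$. In particular, $|h_i(t)^\top y|\le C\|y\|_i$. Define
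$$
A(t)=\frac1n\sum h_i(t)M_i'(t),\qquad U=A(\theta)-J,\qquad V(t)=A(t)-A(\theta),
$$
$$
S(t)=\frac1{\sqrt n}\sum h_i(t)M_i(\theta),\qquad R(t)=\frac1{\sqrt n}\sum h_i(t)\big(M_i(t)-M_i(\theta)-M_i'(t)u\big).
$$
Conditions $(S_2)$ and $(S_3)$ give, for all $y,z$,
$$
\begin{aligned}
|y^\top V(t)z|&\le\frac Cn\sum\zeta_i\|y\|_i\|z\|_i\,\varphi(\|u\|_i),\\
|y^\top R(t)|&\le\frac C{\sqrt n}\sum\zeta_i\|y\|_i\|u\|_i\,\tau(\|u\|_i).
\end{aligned}\tag{15}
$$

*Step 1: bounds uniform in $t$.* Put $H=n^{-1}\sum\zeta_i(1+\|b\|_i^2)Q_i$. By $(S_1)$, we have $|b|\le K$, $\|\mathbf EH\|\le K^{3/2}$, and
$$
\frac1n\sum(1+\|b\|_i^2)^2\le1+2K|b|^2\le C.\tag{16}
$$
Moreover, $\|Q_i\|_F\le Kd$ and $\|h_i(\theta)M_i'(\theta)\|_F\le K\zeta_i\operatorname{tr}Q_i$. By independence,
$$
\mathbf E\|H-\mathbf EH\|_F^2+\mathbf E\|U\|_F^2\le Cd^2/n\le C\Psi.
$$
Hence the event $\mathcal A=\{\|H\|\le K^{3/2}+1,\ \|U\|\le1/(4K)\}$ satisfies $\mathbf P(\mathcal A^c)\le C\Psi$. On $\mathcal A$, the Cauchy–Schwarz inequality gives
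$$
\frac1n\sum\zeta_i(1+\|b\|_i)\|y\|_i\|z\|_i\le C|y||z|.
$$
Insert this into (15), using the first inequality in (14) for general $y$ and the second for $y=b$. We obtain, on $\mathcal A$ and for all $t\in B$,
$$
\|V(t)\|\le C\Psi,\qquad |R(t)|\le C\sqrt d\,\Psi,\qquad |V(t)^\top b|\le C\Psi/\sqrt d,\qquad |b^\top R(t)|\le C\Psi.\tag{17}
$$
Since $\Psi$ is small, $\|A(t)-J\|\le1/(2K)$, and therefore $\|A(t)^{-1}\|\le2K$.

*Step 2: a majorant that does not involve $\theta_n^*$.* We have $v^\top A^{-1}=b^\top-b^\top(A-J)A^{-1}$. So on $\mathcal A\cap\{\theta_n^*\in B\}$, with all functions evaluated at $\theta_n^*$,
$$
-\sigma T_n=v^\top A^{-1}(S+R)=b^\top(S+R)-b^\top(U+V)A^{-1}(S+R).
$$
Let $W=\sum\eta_i=-b^\top S(\theta)/\sigma$ and
$$
Y=\frac1\Psi\sup_B\big|b^\top(S(t)-S(\theta))\big|+\frac1{\sqrt d}\sup_B|S(t)|+\sqrt{\frac nd}\,|U^\top b|.
$$
On the same event, (17) yields
$$
|T_n-W|\le C\Big[\Psi Y+\Psi+\Big(\sqrt{\frac dn}\,Y+\frac\Psi{\sqrt d}\Big)\sqrt d\,(Y+\Psi)\Big]\le C\Psi(1+Y)^2.\tag{18}
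$$

*Step 3: moments of the majorant.* Lemma 1, with the matrices $Q_i/K$, gives
$$
\mathbf E\sup_B\big|y^\top(S(t)-S(\theta))\big|^2\le C\Psi^2\,\frac1n\sum\|y\|_i^2\le C\Psi^2|y|^2.
$$
Use this with $y=b$, and also sum it over $y=e_1,\dots,e_d$. By independence, $\mathbf E|S(\theta)|^2\le Cd$ and $\mathbf E|U^\top b|^2\le Cn^{-2}d\sum\|b\|_i^2\le Cd/n$. Together these bounds give $\mathbf EY^2\le C$.

Define $Y_i$ like $Y$, omitting the $i$th centered summand from $S(\cdot)$ and from $U$. The triangle inequality and (14) give
$$
|Y-Y_i|\le\kappa_i:=Cn^{-1/2}(1+\|b\|_i)(1+\zeta_i),
$$
and $\sum\mathbf E\kappa_i^2\le C$ by (16). In view of (18), Lemma 3 applied to $\sqrt{C\Psi}\,(1+Y)$ proves (8).

Finally, if the third moments are at most $K$, then (16) gives
$$
L_n\le Cn^{-3/2}\sum\|b\|_i^3\le C/\sqrt n\le C\Psi.\qquad\square
$$

*Proof of Corollary 2.* Take $Q_i=a_ia_i^\top$ and $\zeta_i=K+|\varepsilon_i|$. Since $\sigma^2\ge1/\|J\|\ge K^{-4}$, conditions $(S)$ hold with a constant depending on $K$, and Theorem 2 applies.

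For the second assertion we may assume that $\Psi$ is small. The matrix $A(t)=-\mathcal I(t)/n$ is nonrandom, and (17) gives $\|A(t)-J\|\le C\Psi$ on $B$. So on $\{\theta_n^*\in B\}$ the ratio of the two normalizations differs from $1$ by at most $C\Psi$. It remains to use $\sup_x|\Phi(x\pm C\Psi|x|)-\Phi(x)|\le C'\Psi$. $\square$

**4.3.** The lower bounds rest on the following construction.

**Lemma 4.** *Let $n\ge2d$, $\sqrt{d/n}\le r\le1$ and $0<q\le1$. There exist a model with property 1 of Theorem 3 and statistics $\widehat\theta$, $\theta_n^*$ such that:*

(a) *under every $\mathbf P_t$, the variable $n|\widehat\theta-t|^2/3$ is stochastically dominated by $\chi_d^2$;*

(b) *$|\theta_n^*-\widehat\theta|\le4r$ always, and $\mathbf P_t(\theta_n^*\ne\widehat\theta)\le q$ for every $t$;*

(c) *at $\theta=0$, we have $\Delta_n\ge c\min(q,\Psi_{n,d}(r))$.*

*Proof.* We give one model for each of the two terms of $\Psi_{n,d}(r)$, and use the model corresponding to the larger term.

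Let $N=\lfloor n/(2d)\rfloor$ and $n'=2Nd\in[n/2,n]$. Group $j\le d$ consists of $2N$ observations with $a_i=\sqrt d\,e_j$; its sample mean is $\overline X_j$. The remaining observations have $a_i=0$ and standard normal errors, and play no role. Take $Q_i=a_ia_i^\top$ and $v=d^{-1/2}(1,\dots,1)^\top$, and use the coordinates $z_j=\sqrt d\,t_j$.

In both models, at $\theta=0$, the errors will be standard normal, $h_i(0)=a_i$ and $M_i'(0)=-a_i^\top$. Then $J=-(n'/n)\mathrm{Id}$, $\sigma^2=n/n'$ and $\|b\|_i\le2$. Thus $(S_1)$ holds with $K=5$, and
$$
T_n=\frac{\sqrt{n'}}d\sum_jz_j^{**}.
$$
Put $W=\sqrt{n'}\,d^{-1}\sum_j\overline X_j$. Under every $\mathbf P_t$, this statistic will be normal with variance at least $1$, so that $\mathbf P_t(|W|\le q)\le q$.

We construct two statistics $\theta^\pm$ that equal $\widehat\theta$ outside an event $\mathcal E\subset\{|W|\le q\}$. The corresponding values $T^\pm$ of $T_n$ will satisfy $T^-\le T^+$. For at least one of the two statistics,
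$$
\Delta_n\ge\tfrac12\big(\mathbf P_0(T^-\le0)-\mathbf P_0(T^+\le0)\big)=\tfrac12\mathbf P_0(T^-\le0<T^+).\tag{19}
$$

*The term $\Omega_{n,d}(r)$.* Choose $m$ with $2^m\le N<2^{m+1}$. Put $\omega_k=\omega(r16^{-2^k})$ for $0\le k\le m$, and $\omega_{m+1}=0$. For a string $\alpha=(\alpha_\nu)_{1\le\nu<2^{m+1}}$ of zeros and ones, and for $l=1,\dots,N$, define
$$
z(\alpha)=r\sum_\nu\alpha_\nu4^{-\nu},\qquad g_l(z(\alpha))=\frac12\sum_{k=0}^m(\omega_k-\omega_{k+1})\,\alpha_{2^k+(l\bmod2^k)}.
$$
Suppose that $\alpha$ and $\alpha'$ first differ at a position $\nu\in[2^k,2^{k+1})$. Then
$$
|z(\alpha)-z(\alpha')|\ge\tfrac23r4^{-\nu}\ge r16^{-2^k},
$$
while the values of $g_l$ differ by at most $\omega_k/2$. So $g_l$ has modulus $\omega/2$ on these points. They all lie in $[0,r/3]$, and hence McShane's formula
$$
g_l(z)=\min_\alpha\Big\{g_l(z(\alpha))+\tfrac12\,\omega\big(\operatorname{dist}(z-z(\alpha),r\mathbb Z)\big)\Big\}
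$$
extends $g_l$ to an $r$-periodic function on $\mathbb R$ with modulus $\omega/2$. We have $g_l(0)=0$ and $|g_l|\le1/2$.

Use model (9) with $f_i(z)=z$ and the quasi-likelihood weights. Split group $j$ into pairs $X_{jl}^\pm$, $l\le N$, with $w_i=1\pm g_l$. Conditions $(S_2)$ and $(S_3)$ hold at zero with $\zeta_i=1+|\varepsilon_i|$. Under every $\mathbf P_t$, the variance of $\overline X_j$ lies between $1/(2N)$ and $2/(3N)$. Therefore $\operatorname{Var}W\ge1$, and (a) holds for $\widehat z_j=\overline X_j$.

The values $w_i$ in each group sum to $2N$. Consequently,
$$
T_n=W+\frac1{\sqrt{n'}}\sum_jZ_j(z_j^*),\qquad Z_j(z)=\sum_{l=1}^Ng_l(z)\,(X_{jl}^+-X_{jl}^-).
$$
On $\mathcal E=\{|W|\le q\}$, let $z_j^+$ be the smallest maximizer and $z_j^-$ the smallest minimizer of $Z_j$ on $[\overline X_j,\overline X_j+r]$. Then $|\theta^\pm-\widehat\theta|\le r$, which gives (b). By periodicity and $Z_j(0)=0$, on $\mathcal E$ we have
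$$
T^-\le W,\qquad T^+=W+\Gamma,\qquad \Gamma:=\frac1{\sqrt{n'}}\sum_j\max_{\mathbb R}Z_j\ge0.
$$
Under $\mathbf P_0$, the differences $X_{jl}^+-X_{jl}^-$ are independent $\mathcal N(0,2)$ variables, and they are independent of $W\sim\mathcal N(0,1)$. So $\Gamma$ is independent of $W$.

The function $Z_j(z(\alpha))$ is linear in $\alpha$, and its maximum is the sum of the positive parts of its coefficients. For each of the $2^k$ positions $\nu\in[2^k,2^{k+1})$, the coefficient is $(\omega_k-\omega_{k+1})/2$ times a sum of at least $N2^{-k-1}$ differences. Taking expectations and summing by parts gives
$$
\mathbf E_0\Gamma\ge c\sqrt d\sum_{k=0}^m2^{k/2}(\omega_k-\omega_{k+1})\ge c'\sqrt d\sum_{k=0}^m2^{k/2}\omega_k.
$$
We have $\omega(re^{-y})\le16\omega_0$ for $0\le y\le3$, and $\omega(re^{-y})\le\omega_k$ for $3\cdot2^k\le y\le3\cdot2^{k+1}$, $k\le m$. These intervals cover $[0,n/d]$, since $n/d<2(N+1)\le2^{m+2}$. Thus $\mathbf E_0\Gamma\ge c\,\Omega_{n,d}(r)$.

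The variable $\Gamma$ is the supremum over $(z_1,\dots,z_d)$ of a centered Gaussian process vanishing at the origin. By (11) and the Paley–Zygmund inequality, $\mathbf P_0(\Gamma\ge\mathbf E_0\Gamma/2)\ge c$. Hence
$$
\mathbf P_0(T^-\le0<T^+)\ge\mathbf P_0\big(-\min(q,\Gamma)<W\le0\big)\ge c\min(q,\Omega_{n,d}(r)),
$$
and (19) applies.

*The term $\sqrt n\,r\tau(r)$.* Let $X_i=f(a_i^\top\theta)+\varepsilon_i$ with standard normal errors, where
$$
f(0)=0,\qquad f'(z)=1+\tau(r)\min(|z|/r,1).
$$
Take $h_i\equiv a_i$ and $M_i(t)=X_i-f(a_i^\top t)$. By concavity and monotonicity, $|f'(z)-1|\le\tau(|z|)$. So $(S_2)$ and $(S_3)$ hold at zero with $\zeta_i=1+|\varepsilon_i|$. Since $f'\ge1$, the estimator $\widehat z_j=f^{-1}(\overline X_j)$ satisfies (a).

Put $\Xi=2N\sum_j\overline X_j^{\,2}-W^2$. Under $\mathbf P_0$, this variable is nonnegative, independent of $W$, and has mean $d-1$. On $\mathcal E=\{|W|\le q,\ \Xi\le2d\}$ set $\theta^\pm=\pm rv$. On this event,
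$$
|\widehat\theta|^2\le(\Xi+W^2)/n'\le6d/n\le6r^2,
$$
which gives (b). The function $f$ is odd and $rf'(r)-f(r)=r\tau(r)/2$. Therefore, on $\mathcal E$,
$$
T^\pm=\frac{W\pm a}{1+\tau(r)},\qquad a=\tfrac12\sqrt{n'}\,r\tau(r).
$$
By Markov's inequality for $\Xi$,
$$
\mathbf P_0(T^-\le0<T^+)\ge\tfrac12\mathbf P_0\big(|W|<\min(q,a)\big)\ge c\min\big(q,\sqrt n\,r\tau(r)\big).
$$
Together with (19), this completes the proof. $\square$

*Proof of Theorem 3.* Write $r_0=\sqrt{d/n}$ and $\Psi=\Psi_{n,d}$. This function is continuous and nondecreasing, with $\Psi(0)=0$ and $\Psi(1)\ge1$. Choose $\rho\in(0,1)$ with $\Psi(\rho)=\Lambda/2$. Apply Lemma 4 with
$$
r=\max(r_0,\rho/10),\qquad q=\begin{cases}1,&\rho\le10r_0,\\ \Lambda/4,&\rho>10r_0.\end{cases}
$$
By (5), $\Psi(r)\ge\Lambda/200$, so $\Delta_n\ge c\Lambda$.

It remains to check the tail bound, which is trivial for $x<10r_0$. For $x\ge10r_0$, property (a) and the identity $\mathbf E\exp(\chi_d^2/4)=2^{d/2}$ give
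$$
\mathbf P_t(|\widehat\theta-t|>x/2)\le2^{d/2}e^{-nx^2/48}\le\tfrac12e^{-nx^2/100}\le\tfrac12G(x).
$$
If $x\ge10r$, this suffices, because $|\theta_n^*-\widehat\theta|\le4r<x/2$. Otherwise $10r_0\le x<10r=\rho$. The definition of $\Lambda$ then gives $G(x)\ge G(\rho)\ge\Lambda/2=2q$. By (b),
$$
\mathbf P_t(|\theta_n^*-t|>x)\le q+\tfrac12G(x)\le G(x).\qquad\square
$$

*Proof of Corollary 1.* Suppose that $\Psi_{n,d}(r_n)\to0$, and put $\lambda_n=\Psi_{n,d}(r_n)^{-1/4}\to\infty$. By (5), $\Psi_{n,d}(\lambda_nr_n)\to0$; in particular $\lambda_nr_n\le1$ for large $n$. Theorem 2 with $r=\lambda_nr_n$ gives $\Delta_n\to0$.

Conversely, Lemma 4 with $r=r_n$ and $q=1$ gives arrays and estimators in the stated class with $\Delta_n\ge c\min(1,\Psi_{n,d}(r_n))$. Since $\Phi$ is continuous, convergence in law forces $\Delta_n\to0$. $\square$

*Proof of Proposition 1.* We keep the coordinates and group notation of Lemma 4, now with $n'=n$. Here $J=-\mathrm{Id}$, $\sigma=1$, and
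$$
z_j^*=\overline X_j,\qquad z_j^{**}=\overline X_j+g(\overline X_j)D_j,\qquad D_j=\frac1{2N}\sum_l(X_{jl}^+-X_{jl}^-).
$$
At $\theta=0$, the two error variances are $2/3$ and $2$. The pairs $(\overline X_j,D_j)$ are therefore independent centered normal vectors, with both variances equal to $\lambda^2=4d/(3n)<1$ and correlation $-1/2$. Hence $T_n=W_0+\Gamma_0$, where
$$
W_0=\frac{\sqrt n}d\sum_j\Big(\overline X_j+\frac{D_j}2\Big)\sim\mathcal N(0,1),\qquad
\Gamma_0=\frac{\sqrt n}{4d}\sum_j\operatorname{sign}(\overline X_j)\,\omega\big(\min(|\overline X_j|,1)\big)D_j.
$$
We have $\mathbf E(D_j\mid\overline X_j)=-\overline X_j/2$ and, for $x\ge0$,
$$
\omega(\lambda)\min(x,1)\le\omega(\min(\lambda x,1))\le\omega(\lambda)\max(x,1).
$$
It follows that
$$
c\sqrt d\,\omega(\lambda)\le-\mathbf E\Gamma_0\le C\sqrt d\,\omega(\lambda),\qquad \operatorname{Var}\Gamma_0\le C\omega^2(\lambda)\le C.
$$
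If $\sqrt d\,\omega(\lambda)\to0$, then $\Gamma_0\to0$ in mean square and $T_n\Longrightarrow\mathcal N(0,1)$.

Conversely, suppose that $T_n\Longrightarrow\mathcal N(0,1)$. Tightness and bounded variances imply that $T_n$ is bounded in $L^2$, hence uniformly integrable. So $\mathbf E\Gamma_0=\mathbf ET_n\to0$, and $\sqrt d\,\omega(\lambda)\to0$. Finally, $\omega(\lambda)\asymp\omega(\sqrt{d/n})$ by (4). $\square$
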